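# A COMPARISON OF DEFLATION AND ARBITRARY TWO-LEVEL METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On every symmetric positive definite system, $k$ steps of the conjugate gradient method are at least as accurate as $k$ Richardson steps with any parameters. We ask whether deflation, or any other algorithm, plays this role among all methods that combine a given preconditioner with a given coarse space. We assume exact arithmetic and access to the matrix and the preconditioner through products with vectors. In this model we prove that no such algorithm exists. For all $\kappa\ge2$ and $N\ge 1$ we construct random systems, with effective condition number at most $\kappa$, that are solved exactly for every right-hand side by $O(\log(\kappa N))$ two-grid cycles with at most two smoothing steps each. The cycles are known in advance and only their order is unknown. Nevertheless, with probability at least $0.99$, any algorithm using $N$ products fails to improve on the classical error bound for deflated conjugate gradients by more than one step and a factor of four. Consequently, matching the best $k$ cycles on every system takes $2^{\Theta(k)}$ products. We also prove a sharp comparison of deflation with all nonexpansive two-level methods. For a normalized preconditioner this class contains the additive, balancing, and Chebyshev-accelerated two-grid methods. If such a method halves every error with $\nu$ applications of the preconditioner, then $k$ steps of deflated conjugate gradients leave a relative error of at most $2e^{-k/\nu}$.

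**Key words.** deflation, balancing, two-grid methods, conjugate gradients, multipreconditioning, optimality, lower bounds

**AMS subject classifications.** 65F10, 65F08, 65N55, 68Q17

## 1. Introduction.

Consider a linear system

$$Ax=b$$

with a symmetric positive definite matrix $A\in\mathbb R^{n\times n}$ and a symmetric positive definite preconditioner $M$. When $M$ is the only tool available, the choice of iteration is settled. The preconditioned conjugate gradient method (CG) minimizes the $A$-norm of the error over the Krylov space. It therefore matches, on each individual system, any sequence of Richardson steps, even one tuned with full knowledge of that system.

Two-level methods add a coarse space, spanned by the columns of a matrix $Z\in\mathbb R^{n\times r}$ of rank $r<n$. Put

$$E=Z^TAZ,\qquad Q=ZE^{-1}Z^T,\qquad P_D=I-AQ.$$

Deflation [17] applies CG, preconditioned by $M$, to $P_DA\tilde x=P_Db$ and returns $x_{k,D}=Qb+P_D^T\tilde x_k$. All starting vectors in this paper are zero. Let $\kappa_{eff}$ be the ratio of the extreme positive eigenvalues of $M^{-1}P_DA$. If $\kappa_{eff}\le\kappa$, then

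$$\|x-x_{k,D}\|_A\le 2\rho^k\|x\|_A,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{1.1}$$

The same ingredients give the additive preconditioner $M^{-1}+Q$, the balancing preconditioner $P_B=P_D^TM^{-1}P_D+Q$ of Mandel [13], and many others.

Nabben and Vuik showed that $\kappa_{eff}$ does not exceed the condition number of the additive method [14] or of balancing [15]. In [15, Theorem 3.4] they also proved that deflation is at least as accurate as balancing at every step and for every right-hand side. Further variants are compared in [18, 19], and recently in [8]. These results concern specific competitors. They leave open the question behind them: is there a best way to combine $M$ and $Z$?

A simple family of competitors consists of sequences of two-grid cycles. Such a sequence begins with the coarse correction $y=Qb$. A *cycle of type* $(\omega,\omega')$ performs

$$y\leftarrow y+\omega M^{-1}(b-Ay),\qquad y\leftarrow y+\omega' M^{-1}(b-Ay),\qquad y\leftarrow y+Q(b-Ay), \tag{1.2}$$

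and the type may change from cycle to cycle. If always $\omega'=0$, deflation matches every such sequence, essentially by [15].

Our main result, Theorem 3.4, shows that a second smoothing step rules out such a statement for every algorithm that accesses $A$ and $M^{-1}$ through products with vectors. There are systems that $O(\log\kappa)$ cycles solve exactly, but on which every such algorithm needs on the order of $\sqrt\kappa$ products to reduce the error by a factor of four. The algorithm may use random numbers, arbitrary vectors, unlimited storage, and exact arithmetic, and its coarse corrections are free. The systems are artificial, their coarse spaces are large, and the constant in $O(\log\kappa)$ is large.

Known lower bounds for linear systems, from Nemirovsky [16] to the randomized bounds of Dereziński, Epperly, and Meyer [6], use matrices on which all polynomial iterations are slow. Here every system has a very short iteration, and the difficulty lies in finding it. Exponentially growing search spaces are familiar from multipreconditioning [4, 11], where they are truncated in practice. Our result shows that exponential work is unavoidable if the optimality of the full space is to be retained. The short iteration is hidden by a matrix analogue of the key-alternating ciphers of [9, 2]. No cryptographic assumption is used.

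There is also a positive answer for a large class of methods. In section 2 we prove a sharp spectral comparison of deflation with all nonexpansive two-level methods, assuming $\lambda_{\max}(M^{-1}A)\le1$. For the standard two-grid cycle, exact relations of this kind are known [10, 19, 12]. Our result allows any number and arrangement of smoothing steps and coarse corrections. Its proof is in the spirit of the polynomial method of [1].

In section 3 we compare errors and state the main theorem. It is proved in section 4.

## 2. Spectral properties.

We describe general two-level methods in section 2.1 and compare the nonexpansive ones with deflation in section 2.2.

### 2.1. Notation and preliminary results.

Put

$$T=M^{-1}A,\qquad \Pi=P_D^T=I-QA.$$

In the $A$-inner product, $T$ is self-adjoint and positive definite, and $\Pi$ is an orthogonal projection. Let $T_D$ be the restriction of $\Pi T$ to $\operatorname{Im}\Pi$. Its eigenvalues $\mu_1\le\dots\le\mu_{n-r}$ are the positive eigenvalues of $M^{-1}P_DA=T\Pi$. The optimality property [15, Lemma 3.2] reads

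$$\|x-x_{k,D}\|_A=\min\{\|\phi(T_D)\Pi x\|_A:\ \deg\phi\le k,\ \phi(0)=1\}. \tag{2.1}$$

Real eigenvalues $\lambda_i(\cdot)$ are ordered increasingly, and $\preceq$ is the semidefinite order. The letter $C$ denotes absolute constants.

A two-level method forms linear combinations, and it applies $M^{-1}$ or $Q$ either to $b$ or to $Ay$, where $y$ was formed earlier. Since $M^{-1}b=Tx$ and $Qb=(I-\Pi)x$, its error is $p(T,\Pi)x$ with $p$ as follows.

DEFINITION 2.1. *A two-level polynomial is a real polynomial $p(t,z)$ in two noncommuting variables with $p(0,1)=1$. Its degree is the largest number of factors $t$ in a monomial. Its amplification is*

$$\Gamma(p)=\sup\|p(T',\Pi')\|_2,$$

*where the supremum runs over all symmetric $T'$ with $0\preceq T'\preceq I$ and all orthogonal projections $\Pi'$, of any order. We call $p$ nonexpansive if $\Gamma(p)=1$.*

The degree is at most the number of applications of $M^{-1}$. For a nonlinear method, such as CG with a two-level preconditioner, the coefficients of $p$ depend on the data.

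Examples of nonexpansive polynomials are the smoothing step $1-\omega t$ with $0\le\omega\le2$, the coarse correction $z$, the additive method $z-t$, and balancing $z(1-t)z$. The class is closed under products and convex combinations. It also contains $\phi(p)$ if $\phi(1)=1$ and $p(T',\Pi')$ is always symmetric with spectrum in a set on which $|\phi|\le1$. This covers Chebyshev smoothers and Chebyshev acceleration.

We use the Bernstein–Szegő inequality [3, section 5.1].

LEMMA 2.2. *A real trigonometric polynomial $h$ of degree at most $\nu$ with $|h|\le1$ satisfies $(h')^2+\nu^2h^2\le\nu^2$. In particular, $h$ and $\arccos h$ have Lipschitz constant at most $\nu$.*

The next lemma deforms a smoother until it has no effect on a given vector.

LEMMA 2.3. *Let $T$ be self-adjoint on a Euclidean space with $0\preceq T\preceq I$. Let $v$ be a unit vector with $(Tv,v)=\sin^2\alpha$, $0\le\alpha\le\pi/2$. There is a trigonometric polynomial $T(\varphi)$ of degree at most one, with self-adjoint values, such that*

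$$0\preceq T(\varphi)\preceq I,\qquad T(2\alpha)=T,\qquad T(0)v=0.$$

*Proof.* In orthonormal coordinates put

$$V=\begin{pmatrix}T^{1/2}\\(I-T)^{1/2}\end{pmatrix},\qquad P=\begin{pmatrix}I&0\\0&0\end{pmatrix}.$$

Then $V^TV=I$ and $T=V^TPV$. Write $Vv=a\sin\alpha+c\cos\alpha$ with unit vectors $a\in\operatorname{Im}P$ and $c\in\ker P$. Define

$$a_\varphi=a\cos(\varphi/2-\alpha)+c\sin(\varphi/2-\alpha),\qquad T(\varphi)=V^T(P-aa^T+a_\varphi a_\varphi^T)V.$$

The middle factor is an orthogonal projection, has degree one in $\varphi$, and equals $P$ for $\varphi=2\alpha$. Finally, $(P-aa^T)Vv=0$ and $a_\varphi^TVv=\sin(\varphi/2)$, so $T(0)v=0$. ∎

### 2.2. Nonexpansive methods.

THEOREM 2.4. *Let $\lambda_{\max}(M^{-1}A)\le1$, and let $p$ be nonexpansive of degree at most $\nu\ge1$. If $v\in\operatorname{Im}\Pi$, $\|v\|_A=1$, and $(Tv,v)_A=\sin^2\alpha$ with $0\le\alpha\le\pi/2$, then*

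$$1-(p(T,\Pi)v,v)_A\le 2\sin^2\big(\min\{\nu\alpha,\pi/2\}\big)\le2\nu^2\sin^2\alpha. \tag{2.2}$$

*In particular, if $I-p(T,\Pi)=PA$ with a symmetric preconditioner $P$, then*

$$\lambda_i(PA)\le2\nu^2\mu_i,\qquad i=1,\dots,n-r. \tag{2.3}$$

*Proof.* Apply Lemma 2.3 in the $A$-inner product and put $h(\varphi)=(p(T(\varphi),\Pi)v,v)_A$. This is a trigonometric polynomial of degree at most $\nu$ with $|h|\le1$. From $T(0)v=0$ and $\Pi v=v$ we get $h(0)=p(0,1)=1$. Lemma 2.2 gives $\arccos h(2\alpha)\le2\nu\alpha$, which is the first inequality in (2.2).

The second follows from $|\sin\nu\alpha|\le\nu\sin\alpha$ and $\sin\alpha\ge2\alpha/\pi$. For (2.3), use the Courant–Fischer theorem with the span of the first $i$ eigenvectors of $T_D$. ∎

The first inequality in (2.2) is sharp, and it is attained by deflation. Let $\mathcal T_\nu$ be the Chebyshev polynomial of degree $\nu$. Then $p=\mathcal T_\nu(1-2ztz)$ is nonexpansive and gives equality at every eigenvector of $T_D$ with $\nu\alpha\le\pi/2$.

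If $p(T',\Pi')$ is always symmetric positive semidefinite, the theorem applies to $2p-1$ and the factor $2$ disappears. For balancing this gives $\lambda_1(P_BA)\le\mu_1$, which is [15, (2.6)] for normalized $M$.

COROLLARY 2.5. *Under the assumptions of Theorem 2.4, let $\|p(T,\Pi)\|_A\le\delta<1$. Then $\kappa_{eff}\le2\nu^2/(1-\delta)$. For $\delta=1/2$ and every $b$,*

$$\|x-x_{k,D}\|_A\le2e^{-k/\nu}\|x\|_A.$$

*Proof.* The first eigenvector of $T_D$ in (2.2) gives $1-\delta\le2\nu^2\mu_1$, and $\mu_{n-r}\le1$. Now use (1.1) and $\rho\le e^{-2/\sqrt\kappa}$. ∎

## 3. Comparing the norm of the errors.

We turn to comparisons for a fixed right-hand side. The first is a form of [15, Theorem 3.3].

PROPOSITION 3.1. *If $y$ results from $k$ cycles of types $(\omega_j,0)$, then $\|x-x_{k,D}\|_A\le\|x-y\|_A$.*

*Proof.* We have $x-y=\prod_j(I-\omega_jT_D)\Pi x$. Apply (2.1). ∎

Deflation also follows every method of moderate amplification.

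THEOREM 3.2. *Let $\lambda_{\max}(M^{-1}A)\le1$. For every two-level polynomial $p$ of degree at most $\nu$, every $b$, and every $k$,*

$$\|x-x_{k,D}\|_A\le\|p(T,\Pi)x\|_A+\frac{\pi\nu\,\Gamma(p)}{2k+1}\|x\|_A.$$

*Proof.* Let $v$, $\alpha$, and $T(\varphi)$ be as in the proof of Theorem 2.4. The function $(p(T(\varphi),\Pi)x,v)_A$ is bounded by $\Gamma(p)\|x\|_A$ and equals $(x,v)_A$ at $\varphi=0$. By Lemma 2.2,

$$|(x-p(T,\Pi)x,v)_A|\le2\alpha\nu\Gamma(p)\|x\|_A\le\pi\nu\Gamma(p)\|x\|_A\|T_D^{1/2}v\|_A.$$

This holds for all unit vectors $v\in\operatorname{Im}\Pi$. Hence

$$\Pi x=\Pi p(T,\Pi)x+T_D^{1/2}y,\qquad\|y\|_A\le\pi\nu\Gamma(p)\|x\|_A.$$

In (2.1) take the polynomial defined by

$$\phi(\sin^2\beta)=\frac{\sin((2k+1)\beta)}{(2k+1)\sin\beta}.$$

It satisfies $|\phi(t)|\le1$ and $\sqrt t\,|\phi(t)|\le1/(2k+1)$ on $[0,1]$. ∎

To compare with all two-level methods we fix a model of computation. An *$N$-product algorithm* is given $b$, $Z$, and $AZ$, and hence $Q$ and $P_D$. It may request at most $N$ products $Ay$ and at most $N$ products $M^{-1}y$. The vectors $y$ and the output $\hat x$ may be arbitrary measurable functions of the data, the earlier answers, and random numbers. For example, $N$ steps of deflated CG form an $N$-product algorithm.

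All two-level methods can be matched at exponential cost by using the complete search space, as in [11].

PROPOSITION 3.3. *There is a $2^{\nu+1}$-product algorithm that satisfies $\|x-\hat x\|_A\le\|p(T,\Pi)x\|_A$ for all data and all two-level polynomials $p$ of degree at most $\nu$.*

*Proof.* The vector $x-p(T,\Pi)x$ is a linear combination of $Qb$ and the vectors $\Pi y$ and $(I-\Pi)y$, where

$$y=T\Pi_{j}\cdots T\Pi_1x,\qquad\Pi_i\in\{\Pi,I-\Pi\},\quad1\le j\le\nu.$$

There are $2^{\nu+1}-2$ such expressions. Since $Ax=b$ and $A\Pi=P_DA$, each pair $y,Ay$ costs one product of each kind. These data determine the Galerkin approximation from the span. ∎

Our main result shows that exponential cost cannot be avoided.

THEOREM 3.4. *There is an absolute constant $C$ with the following property. Let $\kappa\ge2$ and $N\ge1$, and let $\rho$ be as in* (1.1). *There are fixed $n$, $Z$, and $b$ and a random pair $A,M$ of symmetric positive definite matrices with $AZ=Z$ such that:*

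(a) *For every realization, the positive eigenvalues of $M^{-1}P_DA$ lie in $[1/\kappa,1]$, and the eigenvalues of $M^{-1}A$ lie in $[1/(C\kappa),C]$.*

(b) *For every realization, some sequence of at most $C\log(\kappa N)$ cycles* (1.2) *gives the exact solution for every right-hand side. Only the types $(1,1)$ and $(1+j/14,\,0)$, $1\le j\le14$, occur. The number of cycles of each type is the same for all realizations.*

(c) *For every $N$-product algorithm, with probability at least $0.99$,*

$$\|x-\hat x\|_A>\tfrac12\rho^{N+1}\|x\|_A.$$

The probability in (c) refers to the system and to the random numbers of the algorithm, which may depend on the distribution of the system. By (a) and (1.1), deflated CG attains $2\rho^N$ on these systems. So it is optimal on them up to one step and a factor of four, although (b) holds.

COROLLARY 3.5. *There are absolute constants $c>0$ and $k_0$ such that the following holds for $k\ge k_0$. For every $N$-product algorithm with $N\le2^{ck}$ there is a system that at most $k$ cycles solve exactly, and on which the algorithm has relative $A$-norm error above $1/4$ with probability at least $0.99$. On the other hand, $2^{2k+1}$ products suffice to match any $k$ cycles on any system.*

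*Proof.* We may assume $N=\lfloor2^{ck}\rfloor$. Take $\kappa=16(N+1)^2$. Then $\rho\ge1-1/(2N+2)$, so $\rho^{N+1}\ge1/2$. For small $c$ and large $k_0$ we have $C\log(\kappa N)\le k$. By averaging, some realization satisfies (c) with the stated probability over the random numbers of the algorithm. The last claim is Proposition 3.3 with $\nu=2k$. ∎

Such examples need large coarse spaces. An iterate of degree $\nu$ lies in the span of the vectors $T^jx$, $1\le j\le\nu$, and the columns of $T^jZ$, $0\le j\le\nu$. Hence $(r+1)\nu$ products always suffice; compare [5, Theorem 3.2].

## 4. Artificial test problems.

This section proves Theorem 3.4. The matrix $A$ will contain a block tridiagonal matrix $S$, written in a random basis $W$. The matrix $W$ is a product of factors that are stored in $M^{-1}$. Cycles in the right order multiply these factors together and thereby invert $S$. With only $N$ products, an algorithm cannot tell $W$ from a matrix that is independent of $M$.

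### 4.1. Construction.

Put $L=N+2$. Let $m=2^s$ be the smallest power of two with

$$m\ge C_0(\kappa+N^{12}), \tag{4.1}$$

where $C_0$ is a sufficiently large absolute constant.

**The keys.** Identify $\mathbb R^m$ with $(\mathbb R^2)^{\otimes s}$. Let $\Xi$ shift the $s$ tensor factors cyclically, and let

$$\Sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_{m/2},\qquad\Sigma_2=\begin{pmatrix}1&0\\0&-1\end{pmatrix}\otimes I_{m/2}.$$

A *random key* is the orthogonal matrix

$$R=\prod_{i=1}^s\Xi\,\Sigma_1^{a_i}\Sigma_2^{a_i'} \tag{4.2}$$

with independent uniform bits $a_i,a_i'$. Since $\Xi^s=I$, it is a tensor product of $s$ independent factors. Each factor is uniform on the four products of the two displayed $2\times2$ matrices with exponents $0$ or $1$. Averaging the conjugates of a $2\times2$ matrix by these four gives half its trace times $I$. It follows that

$$\mathbb E\,(u^TRv)^2=1/m\qquad\text{for all unit vectors }u,v. \tag{4.3}$$

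The eigenvalue $-1$ of $\Sigma_j$ has even multiplicity, so we can fix real orthogonal square roots $\Sigma_j^{1/2}$.

**The hard block.** Let $R_1,R_2,R_3$ be random keys. Let $X_i,Y_i$, $1\le i\le L$, be Haar distributed orthogonal matrices of order $m$. All of these are independent. Put

$$W_i=R_3X_iR_2Y_iR_1,\qquad W=\operatorname{diag}(W_1,\dots,W_L). \tag{4.4}$$

Define $S_0$ and $S$ by

$$S_0^{-1}=\sqrt\kappa\,\big(\rho^{|i-j|}\big)_{i,j=1}^L,\qquad S=W(S_0\otimes I_m)W^T. \tag{4.5}$$

The Kac–Murdock–Szegő matrix $(\rho^{|i-j|})$ has a tridiagonal inverse. Its symbol $(1-\rho^2)/(1-2\rho\cos\varphi+\rho^2)$ takes values in $[\kappa^{-1/2},\kappa^{1/2}]$. Hence $S_0$ is tridiagonal with spectrum in $[1/\kappa,1]$.

**The graph.** Define six matrices of order $Lm$:

$$\Lambda_1=\operatorname{diag}(X_i),\qquad\Lambda_2=\operatorname{diag}(Y_i),\qquad\Lambda_3=I_L\otimes\Xi,$$

$$\Lambda_4=I_L\otimes\Sigma_1^{1/2},\qquad\Lambda_5=I_L\otimes\Sigma_2^{1/2},\qquad\Lambda_6=D\otimes I_m.$$

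Here $D$ is a deterministic matrix of order $L$ with $\|D\|_2\le1$. It is specified in (4.10).

Consider the graph on the vertices $0,\dots,14$ with the edges $(0,1)$ and $(1,2)$ and the six triangles

$$(2,2g+1),\quad(2g+1,2g+2),\quad(2g+2,2),\qquad g=1,\dots,6.$$

The edge $e=(2g+1,2g+2)$ has the label $\Lambda(e)=\Lambda_g$. All other edges have the label $I$. Put

$$\theta_j=\frac{14}{14+j}\quad(1\le j\le14),\qquad\chi_i(t)=\prod_{1\le j\le14,\ j\ne i}\Big(1-\frac t{\theta_j}\Big)\quad(0\le i\le14),$$

$$w=2\Big/\min_{1\le j\le14}\theta_j|\chi_j(\theta_j)|.$$

Note that $\theta_j\in[1/2,1]$ and that $|\chi_i|\le1$ on $[0,1]$. The edge $(0,1)$ has weight $w_e=1$, and all other edges have weight $w_e=w$.

Let $B$ have one block row for each of the 15 vertices and one block column for each of the 20 edges. The nonzero blocks in the column of $e=(i,j)$ are

$$B_{ie}=\sqrt{w_e}\,I,\qquad B_{je}=\sqrt{w_e}\,\Lambda(e).$$

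Then $(BB^T)_{ji}=w_e\Lambda(e)$, $(BB^T)_{ij}=w_e\Lambda(e)^T$, and $(BB^T)_{00}=I$. The blocks of $BB^T$ between distinct nonadjacent vertices vanish.

**The system.** With $H=\operatorname{diag}(S,\theta_1I,\dots,\theta_{14}I)$, set

$$A=\begin{pmatrix}H&0\\0&I\end{pmatrix},\qquad M^{-1}=\begin{pmatrix}I&0\\B^T&I\end{pmatrix}\begin{pmatrix}I&B\\0&I\end{pmatrix},\qquad Z=\begin{pmatrix}0\\I\end{pmatrix}. \tag{4.6}$$

Thus $n=35Lm$. The first $m$ entries of $b$ form a fixed unit vector $v$, and the others are zero.

We have $AZ=Z$ and $\Pi=P_D=\operatorname{diag}(I,0)$, so $T_D=H$. Moreover, $\|B\|_2\le C$, and therefore $\|M\|_2$ and $\|M^{-1}\|_2$ are bounded by an absolute constant. This proves (a).

### 4.2. Exact solution by two-grid cycles.

The leading block of $T^2$ is $H^2+BB^TH$. A cycle of type $(\omega,\omega')$ therefore multiplies an error in $\operatorname{Im}\Pi$ by

$$(I-\omega H)(I-\omega'H)+\omega\omega'BB^TH. \tag{4.7}$$

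Cycles of the types $(1/\theta_j,0)$ produce the matrices $\chi_i(H)$. The matrix $\chi_i(H)$ is block diagonal and vanishes outside the blocks $0$ and $i$.

The type $(1,1)$ produces $K=(I-H)^2+BB^TH$. With $\psi(t)=1-t+t^2$ we have

$$K_{00}=\psi(S),\qquad K_{10}=S,\qquad K_{01}=\theta_1I.$$

For a step from $i$ to $j$ along any edge other than $(0,1)$, the block $K_{ji}$ is $w\theta_i$ times the label. The label is transposed if the edge is traversed backwards.

Next we write $W\Lambda_6W^T$ as a word in the labels. In (4.2), replace $\Sigma_j^1$ by $\Sigma_j^{1/2}\Sigma_j^{1/2}$ and $\Sigma_j^0$ by $(\Sigma_j^{1/2})^T\Sigma_j^{1/2}$. By (4.4), $W\Lambda_6W^T$ becomes a product of $30s+5$ factors $\Lambda_g$ or $\Lambda_g^T$. The sequence of indices $g$ is fixed. The keys decide only which factors are transposed.

Now form a walk $u_1,\dots,u_\ell$. It starts with $1,2$. For each factor, read from right to left, it goes once around triangle $g$, backwards if the factor is transposed. It then returns to $1$. The walk has the following properties:

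- $\ell=90s+18$, $u_1=u_\ell=1$, and $u_j\ge2$ for $1<j<\ell$;
- the product of the labels along it is $W\Lambda_6W^T$;
- the number of visits to each vertex is independent of the keys.

Consider the error propagator

$$\mathcal E=\chi_0(H)\,K\,\chi_{u_\ell}(H)\,K\cdots K\,\chi_{u_1}(H)\,K\,\chi_0(H). \tag{4.8}$$

It consists of $14\ell+29\le C\log(\kappa N)$ cycles, and the number of cycles of each type is fixed. So (b) follows from the next proposition.

PROPOSITION 4.1. *There is a matrix $D$ with $\|D\|_2\le1$, depending only on $\kappa$ and $N$, such that $\mathcal E=0$ for every realization.*

*Proof.* Only the block $(0,0)$ of $\mathcal E$ can be nonzero. Expand it as a sum over the index sequences $0,i_1,\dots,i_\ell,0$ with $i_j\in\{0,u_j\}$.

The vertex $0$ is adjacent only to $1$. Hence, if a nonzero term has $i_j=u_j$ for some $1<j<\ell$, then also $i_{j\pm1}=u_{j\pm1}$, and by induction the term follows the whole walk. All other terms have $i_2=\dots=i_{\ell-1}=0$. Therefore

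$$\mathcal E_{00}=\chi_0(S)\big[\gamma\,W\Lambda_6W^TS+f(S)\big]\chi_0(S), \tag{4.9}$$

where

$$\gamma=w^{\ell-1}\prod_{j=1}^\ell\theta_{u_j}\chi_{u_j}(\theta_{u_j}),$$

$$f(t)=\big[\psi(t)^2\chi_1(t)+\theta_1\chi_1(\theta_1)t\big]^2\,\psi(t)^{\ell-3}\prod_{j=2}^{\ell-1}\chi_{u_j}(t).$$

Neither $\gamma$ nor $f$ depends on $D$ or on the realization. Choose

$$D=-\gamma^{-1}f(S_0)S_0^{-1}. \tag{4.10}$$

Then $W\Lambda_6W^T=-\gamma^{-1}f(S)S^{-1}$ by (4.5), and (4.9) vanishes.

Finally, $|f|\le4$ on $[0,1]$ and $|\gamma|\ge2^\ell/w\ge m/w$. Thus $\|D\|_2\le4w\kappa/m\le1$ if $C_0\ge4w$. ∎

### 4.3. Few products do not reveal the factorization.

A *query* to an orthogonal matrix $O$ is a product $Oy$ or $O^Ty$. The answers obtained so far can be recorded as $OF=G$, where $F$ and $G$ have orthonormal columns. We may assume that a new query $Oy$ has $\|y\|_2=1$ and $F^Ty=0$, and that a new query $O^Ty$ has $\|y\|_2=1$ and $G^Ty=0$.

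We use three standard facts. Distances between distributions are total variation distances.

**(F1)** Let independent Haar matrices be queried adaptively. Conditionally on the history they remain independent, and each is a uniformly distributed isometry from $(\operatorname{Im}F)^\perp$ onto $(\operatorname{Im}G)^\perp$. This follows by induction from the invariance of Haar measure.

**(F2)** Let $\zeta$ consist of the first $d$ coordinates of a uniform unit vector in $\mathbb R^k$, where $d\le k-4$. Then $\sqrt k\,\zeta$ is within distance $2(d+3)/(k-d-3)$ of $\mathcal N(0,I_d)$ [7].

**(F3)** If $\Delta$ is symmetric and $\|\Delta\|_2\le1/2$, then $\mathcal N(a,I+\Delta)$ is within distance $\|a\|_2+\|\Delta\|_F$ of $\mathcal N(0,I)$. This follows from Pinsker's inequality.

We call (4.4) the *keyed model*. In the *independent model*, all $X_i,Y_i,W_i$ are independent Haar matrices.

LEMMA 4.2. *Suppose that an adaptive procedure, which is not given the keys, makes at most $q$ queries to each of the $3L$ matrices $X_i,Y_i,W_i$. Then the distributions of its history in the two models are within distance $CLq^2m^{-1/4}$.*

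*Proof.* We may assume that $q\le m^{1/8}$ and that $m$ exceeds any given absolute constant, since otherwise the claim is trivial. We may also fix the random numbers of the procedure. Put $\eta=m^{-3/8}$.

*Step 1: overlaps.* For a given $i$, write $O_1=Y_i$, $O_2=X_i$, and $O_3=W_i^T$, with records $O_jF_j=G_j$. The index $j$ is taken modulo $3$. Define

$$\Delta_j=F_j^TR_jG_{j-1}.$$

Call a state *good* if $\|\Delta_j\|_F\le\eta$ for all $j$ and all $i$. Here a pending query vector already counts as a column of its matrix $F_j$ or $G_j$.

In the independent model, draw keys as well, independently of everything else. At the end of the run, (4.3) gives $\mathbb E\|\Delta_j\|_F^2\le q^2/m$. Earlier matrices $\Delta_j$ are submatrices of the final ones. By Markov's inequality, all states are good except with probability

$$3Lq^2/(m\eta^2)=3Lq^2m^{-1/4}. \tag{4.11}$$

*Step 2: a symmetric form of the keyed model.* Here $O_3R_3O_2R_2O_1R_1=I$. Given the keys, we obtain the correct distribution by setting

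$$O_j=\Phi_{j+1}^T\Phi_jR_j^T$$

with independent Haar matrices $\Phi_1,\Phi_2,\Phi_3$, drawn separately for each $i$. A query to $O_j$ is answered by one query to $\Phi_j$ and one to $\Phi_{j+1}$.

We condition on the keys and on the history of these hidden queries. This history determines

$$\Psi_j=\Phi_jR_j^TF_j=\Phi_{j+1}G_j.$$

The known part of $\Phi_j$ maps $\operatorname{Im}[R_j^TF_j,\,G_{j-1}]$ onto $\operatorname{Im}[\Psi_j,\Psi_{j-1}]$. Each $\Psi_j$ has orthonormal columns, say $d_j\le q$ of them, and $\Psi_j^T\Psi_{j-1}=F_j^TR_jG_{j-1}$. In a good state, the Gram matrix of $[\Psi_1,\Psi_2,\Psi_3]$ is therefore $I+O(\eta)$ in the spectral norm.

*Step 3: one answer.* Consider a good state with the pending query $O_1y$. The other indices and the transposed queries are symmetric to this case.

Let $P$ be the orthogonal projection onto $\operatorname{Im}[\Psi_1,\Psi_3]$, and put $h=\Phi_1R_1^Ty$. By (F1),

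$$h=h_0+(1-\|h_0\|_2^2)^{1/2}g,$$

where $h_0=Ph$ is known and $g$ is a uniform unit vector in $\ker P$. We have $\Psi_1^Th=0$ and $\|\Psi_3^Th\|_2=\|G_3^TR_1^Ty\|_2\le\eta$. Hence $\|h_0\|_2=O(\eta)$.

Let $\Psi'$ be an orthonormal basis of the orthogonal complement of $\operatorname{Im}\Psi_1$ in $\operatorname{Im}[\Psi_1,\Psi_2]$. The bound on the Gram matrix gives $\|P\Psi'\|_2=O(\eta)$. The matrix $G'=\Phi_2^T\Psi'$ is known, and $[G_1,G']$ has orthonormal columns. By (F1), the answer $\Phi_2^Th$ equals

$$G'\zeta+(1-\|\zeta\|_2^2)^{1/2}g', \tag{4.12}$$

where $\zeta=\Psi'^Th$ and $g'$ is an independent uniform unit vector orthogonal to $\operatorname{Im}[G_1,G']$.

In the independent model the answer is a uniform unit vector orthogonal to $\operatorname{Im}G_1$. It also has the form (4.12), now with $\zeta$ distributed as the first $d_2$ coordinates of a uniform unit vector in $\mathbb R^{m-d_1}$. So it suffices to compare the two distributions of $\zeta$.

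In the keyed model, $\zeta$ is distributed as

$$\Psi'^Th_0+(1-\|h_0\|_2^2)^{1/2}(I-\Psi'^TP\Psi')^{1/2}\zeta',$$

where $\zeta'$ consists of the first $d_2$ coordinates of a uniform unit vector in $\mathbb R^{m-d_1-d_3}$. The shift is of second order:

$$\|\Psi'^Th_0\|_2\le\|P\Psi'\|_2\|h_0\|_2=O(\eta^2).$$

Multiply $\zeta$ by $\sqrt{m-d_1}$ in both models. By (F2), the two distributions are within $O(q/m)$ of $\mathcal N(0,I)$ and $\mathcal N(a,I+\Delta)$, respectively, where

$$\|a\|_2=O(\sqrt m\,\eta^2),\qquad\|\Delta\|_F=O\big(\sqrt q\,(\eta^2+q/m)\big).$$

By (F3), the two answers are within distance $O(m^{-1/4})$.

*Step 4: coupling.* Run both models with the same keys. As long as the histories agree and the state is good, couple the next answers so that they differ with probability $O(m^{-1/4})$. Otherwise let the runs continue independently. Each run keeps its own distribution, so (4.11) applies to the independent one. There are at most $3Lq$ queries. The histories thus differ with probability at most $3Lq^2m^{-1/4}+CLq\,m^{-1/4}$. ∎

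### 4.4. The lower bound.

In the independent model we define $A$ and $M$ by the same formulas (4.5) and (4.6). Put $v_i=W_iW_1^Tv$. The next lemma says that a product with $A$ advances essentially only one step along the chain $v_1,v_2,\dots$.

LEMMA 4.3. *In the independent model, let an $N$-product algorithm return a unit vector $u\in\mathbb R^m$. With $q=2N+1$,*

$$\mathbb E\,(u^Tv_L)^2\le\frac{2NLq+L}{m-q}.$$

*Proof.* The matrices $U_i=W_{i+1}W_i^T$, $1\le i<L$, are independent Haar matrices, and $v_{i+1}=U_iv_i$. They are independent of $M$, so we may fix $M$ and the random numbers of the algorithm.

Since $S_0$ is tridiagonal, a product with $A$ is determined by one query to each $U_i$ and one to each $U_i^T$. We call these queries a round. They are all specified when the round begins, so we may answer them in any order.

Let $V_i=G_iF_i^T$ be the currently known part of $U_i$. It is a contraction of rank at most $q$. Put $z_1=v$ and $z_{i+1}=V_iz_i$. We claim that after $t\le N$ rounds

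$$\mathbb E\|z_{t+2}\|_2^2\le\frac{2tLq}{m-q}. \tag{4.13}$$

For $t=0$ we have $z_2=0$. In round $t+1$, first answer the queries with $i\ge t+2$. This leaves $z_{t+2}$ unchanged, and afterwards $\|z_{t+3}\|_2\le\|z_{t+2}\|_2$.

Then answer the at most $2L$ queries with $i\le t+1$. By (F1), each nonredundant one adds to $V_i$ a matrix $\Delta=gy^T$ or $\Delta=yg^T$. Here $y$ is a known unit vector, and $g$ is a uniform unit vector in a space of dimension at least $m-q$. The vector $z_{t+3}$ changes by

$$V_{t+2}\cdots V_{i+1}\,\Delta\,z_i.$$

This change has conditional mean zero. The product in front of $\Delta$ is not empty, so it is a contraction of rank at most $q$. The conditional mean square of the change is thus at most $q/(m-q)$ in the first case and $1/(m-q)$ in the second. Summing proves (4.13).

We may assume that all $N$ rounds are used. Condition on the final history. By (F1),

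$$\mathbb E[v_{i+1}v_{i+1}^T]\preceq V_i\,\mathbb E[v_iv_i^T]\,V_i^T+\frac1{m-q}I.$$

Hence $\mathbb E[v_Lv_L^T]\preceq z_Lz_L^T+\frac{L}{m-q}I$. The vector $u$ is determined by the history, and $L=N+2$. The claim now follows from (4.13) with $t=N$. ∎

*Proof of Theorem 3.4*(c). The following computation holds in both models. Split the first $Lm$ entries of a vector $y\in\mathbb R^n$ into $L$ groups of length $m$, and let $y^{(L)}$ be the last group. By (4.5),

$$\|x\|_A^2=\sqrt\kappa,\qquad x^{(L)}=\sqrt\kappa\,\rho^{N+1}v_L.$$

The corresponding diagonal block of $A^{-1}$ is $\sqrt\kappa\,I_m$. The Cauchy–Schwarz inequality therefore gives $\|y^{(L)}\|_2\le\kappa^{1/4}\|y\|_A$ for all $y$.

Suppose that $\|x-\hat x\|_A\le\frac12\rho^{N+1}\|x\|_A$. Then

$$\|x^{(L)}-\hat x^{(L)}\|_2\le\tfrac12\|x^{(L)}\|_2.$$

Let $u$ be the unit vector in the direction of $\hat x^{(L)}$, or a fixed unit vector if $\hat x^{(L)}=0$. The last inequality implies

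$$(u^Tv_L)^2\ge3/4. \tag{4.14}$$

A product with $A$ takes two queries to each $W_i$. A product with $M^{-1}$ takes two queries to each $X_i$ and $Y_i$. Neither uses the keys, because $D$ is deterministic. Computing $v_L$ takes one further query to each of $W_1$ and $W_L$. So a procedure with $q=2N+1$ queries per matrix can run the algorithm and decide (4.14).

By Lemma 4.2, Lemma 4.3, and Markov's inequality, the probability of (4.14) in the keyed model is at most

$$\frac43\cdot\frac{2NLq+L}{m-q}+CLq^2m^{-1/4}.$$

Since $L,q\le3N$, this is at most $0.01$ if $C_0$ in (4.1) is large enough. ∎

**Two preconditioners.** The same example applies to multipreconditioning. Consider the system with matrix $H$ and the two positive definite preconditioners $M_1^{-1}=I$ and $M_2^{-1}=H+BB^T$. By (4.7), every cycle is a Richardson step with a linear combination of $M_1^{-1}$ and $M_2^{-1}$. Thus $O(\log(\kappa N))$ such steps give the exact solution.

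One product with each of $H$, $M_1^{-1}$, and $M_2^{-1}$ can be obtained from two products with $A$ and two with $M^{-1}$. Hence the bound (c) holds, in the $H$-norm, for every algorithm that uses at most $N/2$ products with each of these three matrices.

## 5. Conclusions.

We compared deflation with all methods that use the same preconditioner and the same coarse space.

If every smoothing step is followed by a coarse correction, deflated CG is the best choice on every system. For a normalized preconditioner, it also keeps pace with every nonexpansive method in the sense of Corollary 2.5 and Theorem 3.2, and the underlying inequality (2.2) is sharp.

If two smoothing steps with varying parameters are allowed between coarse corrections, no algorithm based on products with $A$ and $M^{-1}$ is best on every system. Matching $k$ cycles takes $2^{\Theta(k)}$ products in the worst case. Even on systems with a very short exact iteration, the classical bound for deflated CG cannot be improved by more than one step and a constant factor. The stepwise superiority of deflation over balancing found in [15] therefore has no counterpart for general two-level methods, whichever algorithm takes the place of deflation.

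We have not determined the base of the exponential. The lower bound makes no claim about algorithms that read the entries of $A$ and $M$, or about particular classes of discretized differential equations.
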